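# How Large a Batch Does a Two-way Partial AUC Objective Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Two-way Partial AUC (TPAUC) evaluates a scorer on the part of its ROC curve with $\mathsf{TPR}\ge 1-\alpha$ and $\mathsf{FPR}\le\beta$. Yang et al. made it trainable end to end by replacing sample selection with the expectation of a weighted pairwise loss. We ask how far this approach can be improved if any fixed loss on $m$ positive and $n$ negative scores is allowed. All results are worst-case statements about population objectives, for $\alpha,\beta\le 1/2$. 1) We determine, up to universal constants, the tightest upper bound on the TPAUC risk and the best approximation ratio. A constant ratio requires $m\gtrsim\alpha^{-1/2}$ and $n\gtrsim\beta^{-1/2}$, and this suffices. For monotone losses the thresholds are $\alpha^{-1}$ and $\beta^{-1}$. 2) For additive regret, only one class has to be well represented. The regret is nearly $1/2$ or more when both $m\sqrt\alpha$ and $n\sqrt\beta$ are small. Yet a fixed regret $\varepsilon$ is attainable with $m$ polylogarithmic in $1/\alpha$ and $n\le m/\sqrt\beta$. As $\alpha\to0$, the optimal exponent of the logarithm is $\tilde\Theta(1/\varepsilon)$ for small $\varepsilon$. 3) If $\alpha,\beta\le1/3$, every pairwise loss has regret at least $1/2$. Methods that learn selection thresholds fall outside these lower bounds.

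## 1 Introduction

The Area Under the ROC Curve (AUC) averages the performance of a scorer over all thresholds, including many that would never be deployed. TPAUC [2] keeps only the thresholds at which both error rates are acceptable. Equivalently, it compares the lowest-scored $\alpha$ fraction of the positives with the highest-scored $\beta$ fraction of the negatives.

These hard examples depend on the whole score distribution, which obstructs mini-batch training. Yang et al. [1] removed the obstruction by minimizing

$$\mathbb E\big[\psi(1-f(x^+))\,\psi(f(x^-))\,\ell(f(x^+)-f(x^-))\big]\tag{1}$$

for a concave weighting function $\psi$. They showed that (1) bounds the truncated surrogate risk from above whenever the scorer satisfies a moment condition. One could hope to drop the condition and tighten the bound with a better weight, a better loss, or a loss that reads more than two examples.

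***How many examples must a loss read at once for its expectation to be a faithful proxy for TPAUC?***

The ***main difficulty*** is that a good objective need not be close to the risk. It only has to order scorers correctly, and it may distort their values arbitrarily. Lower bounds on estimation bias therefore do not answer the question. Our contributions, for $\alpha,\beta\le1/2$, are as follows.

1. **Tight laws for upper bounds and ratios.** We give matching bounds in all four parameters $\alpha,\beta,m,n$ (Thm. 1 and Thm. 3). The costs of the two classes multiply for the tightness of an upper bound, and add for the approximation ratio. In-batch truncation is optimal, up to constants, among monotone losses. Signed rank weights reduce the required batch size to its square root.

2. **A two-way barrier for regret.** If neither class reaches its square-root threshold, the regret is nearly $1/2$ or more (Thm. 4). For pairwise losses such as (1), six scorers already force regret $1/2$ at $\alpha=\beta=0.3$, one of the settings of [1] (Prop. 2).

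3. **Negatives can replace positives.** With enough negatives, polylogarithmically many positives give any fixed regret $\varepsilon$ (Thm. 2). The exponent of the logarithm must grow like $1/\varepsilon$ (Thm. 5), and we attain this up to a factor $\log(1/\varepsilon)$.

## 2 Prior Art

### 2.1 Partial AUC Optimization

Narasimhan and Agarwal [3] optimize the one-way partial AUC with structural SVMs, and Kar et al. [4] train on buffers of examples. After [1], the bias of (1) was removed by adding optimization variables. Zhu et al. [5] use distributionally robust formulations. Shao et al. [6] and Jiang et al. [7] learn selection thresholds in minimax problems that are asymptotically or exactly unbiased for the surrogate risk.

These works show that such variables are sufficient. We quantify what is lost without them, over all possible losses.

### 2.2 Mini-batch Surrogates of Tail Risks

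The closest result we know is due to Levy et al. [8]. Averaging the worst $\alpha$ fraction of a batch of size $m$, as in [9], estimates the conditional value at risk with bias $O((\alpha m)^{-1/2})$. They show that this is tight for that estimator.

Our lower bounds cover every loss and, for ratio and regret, constrain its minimizers. They also treat two truncated classes at once.

### 2.3 Polynomial Methods

The expectation of a statistic is a polynomial in the distribution [10], and polynomial approximation is a standard tool for estimating nonsmooth functionals [11]. Square-root savings near an endpoint are familiar from approximate degree [12]. Thm. 2 and Thm. 5 use rapidly growing weights in the spirit of Beigel's analysis of ODD-MAX-BIT [13]. Lem. 3 uses the potential argument for the discrete Newton method [14]. Thm. 4 uses Bernstein's double-series argument for separately analytic functions; see [15].

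## 3 Preliminaries

Throughout, $\alpha,\beta\in(0,1/2]$ and $m,n\ge1$. The letters $c,C$ denote positive universal constants that may change between occurrences. We write

$$\varphi_\alpha(a)=\min\{a/\alpha,1\},\qquad \omega(M)=M^{-1}+M^{-2}.$$

### 3.1 The Two-way Partial AUC Metric

For a scorer $f:\mathcal X\to[0,1]$, let $q_+(u)$ be the $u$-quantile of $f(x^+)$ and $q_-(v)$ the $(1-v)$-quantile of $f(x^-)$. Ties are broken uniformly at random. Hence the score laws may be taken atomless whenever only ranks matter.

The misranked pairs form the set $S_f=\{(u,v):q_+(u)<q_-(v)\}$. It is a *down-set* of $[0,1]^2$, meaning that it is closed under decreasing either coordinate. The length $h_f(v)$ of its section at height $v$ is nonincreasing in $v$. The TPAUC risk is

$$R(f)=\frac{|S_f\cap([0,\alpha]\times[0,\beta])|}{\alpha\beta}=\frac1\beta\int_0^\beta\varphi_\alpha(h_f(v))\,dv .$$

Thus $1-R$ is the normalized TPAUC reported in [1]. The surrogate risk $R^\ell(f)$ is the average of $\ell(q_+(u)-q_-(v))$ over the same box.

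### 3.2 Batch Objectives and Their Quality

**Definition 1.** An *objective of order $(m,n)$* is a functional

$$J(f)=\mathbb E\,L\big(f(x_1^+),\dots,f(x_m^+);f(x_1^-),\dots,f(x_n^-)\big),$$

where the examples are independent and $L$ is bounded and measurable. The loss $L$ may depend on $\alpha$ and $\beta$, but not on the distribution or the hypothesis class. We call $J$ *monotone* if $L$ is nonincreasing in each positive score and nondecreasing in each negative score.

Linear combinations preserve the order, and products add orders. Objective (1) has order $(1,1)$. So does its minimax form [1, Thm. 1], which has the same value.

**Definition 2.** With all statements ranging over all distributions and scorers:

- The *tightness* $\Gamma(J)$ is the least $\Gamma$ such that $R\le J\le\Gamma R$.
- The *ratio* $\rho(J)$ is the least $\rho$ such that $J(f)\le J(g)$ implies $R(f)\le\rho R(g)$.
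- The *regret* $\mathrm{Reg}(J)$ is the least $\varepsilon$ such that $J(f)\le J(g)$ implies $R(f)\le R(g)+\varepsilon$.

A value is $\infty$ if no such number exists.

Clearly $1+\mathrm{Reg}\le\rho\le\Gamma$. Any two pairs of score laws are realized by two scorers on one distribution: take product measures on $[0,1]^2$ and the two coordinates. So $\rho$ and $\mathrm{Reg}$ are exactly the worst-case guarantees of a minimizer of $J$ in a hypothesis class.

### 3.3 Classical Inequalities

We use the following facts [16, 17]. Here $T_i$ is the Chebyshev polynomial and $\|\cdot\|$ is the supremum norm.

- **(Markov)** If $\deg P\le m$, then on an interval of length $l$ we have $\|P^{(k)}\|\le(2m^2/l)^k\|P\|/k!$.
- **(Bernstein)** A trigonometric polynomial $T$ of degree at most $m$ satisfies $\|T'\|\le m\|T\|$.
- **(Growth)** If $\deg P\le m$ and $|P|\le1$ on $[-1,1]$, then $|P(x)|\le(2|x|)^m$ for real $|x|\ge1$.
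- **(Coefficients)** Let $P=\sum_ic_iT_i$. Then $|c_i|\le2\|P\|_{[-1,1]}$. If $|P|\le B$ on the complex disc of radius $r\ge1$, then $|c_i|\le2Br^{-i}$.

## 4 The Proposed Framework

### 4.1 A Generic Construction from Rank Weights

We weight examples by their ranks in the batch. Let $\mathcal Q_m$ be the set of polynomials of degree at most $m$ that vanish at $0$. Each has a unique expansion

$$P(a)=\sum_{i=1}^mc_i\Pr[\mathrm{Bin}(m,a)\ge i].$$

Let $\mathcal Q_m^+$ be the cone where all $c_i\ge0$. Take $P\in\mathcal Q_m$ and $Q\in\mathcal Q_n$, with coefficients $c_i$ and $d_j$, and take $\alpha'\in[\alpha,1]$ and $\beta'\in[\beta,1]$. Let $J^\ell$ be the objective with loss

$$L=\frac{\alpha'\beta'}{\alpha\beta}\sum_{i,j}c_id_j\,\ell(X_{(i)}-Y_{(j)}).\tag{2}$$

Here $X_{(i)}$ is the $i$-th lowest positive score and $Y_{(j)}$ is the $j$-th highest negative score. Write $J$ for the case of the 0-1 loss. It is monotone when $P\in\mathcal Q_m^+$ and $Q\in\mathcal Q_n^+$.

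The next proposition reduces the design to one dimension. See Appendix A for the proof.

**Proposition 1.** *Suppose that $P,Q$ are nondecreasing, with $\varphi_{\alpha'}\le P\le\theta\varphi_{\alpha'}$ and $\varphi_{\beta'}\le Q\le\theta'\varphi_{\beta'}$ on $[0,1]$. Then*

$$\Gamma(J)\le\theta\theta'\frac{\alpha'\beta'}{\alpha\beta},\qquad\rho(J)\le\theta\theta'\Big(\frac{\alpha'}\alpha+\frac{\beta'}\beta-1\Big).$$

*Moreover, $R^\ell\le J^\ell\le\theta\theta'\frac{\alpha'\beta'}{\alpha\beta}R^\ell$ for every nonincreasing $\ell:[-1,1]\to[0,\infty)$.*

The last statement covers the square loss. Unlike [1, Prop. 2], it needs no condition on the scorer and it also bounds the overshoot.

### 4.2 Two Instantiations

**Example 1 (Truncation Model).** Put equal weights on the $\lceil\alpha m\rceil$ lowest positives and the $\lceil\beta n\rceil$ highest negatives. This is ordinary in-batch hard example selection.

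**Example 2 (Signed Model).** Let $P'$ be a nonnegative polynomial approximation of a multiple of $\mathbf 1_{[0,\alpha']}$. The weights $c_i$ may then be negative. For $m=3$, the choice $P'(a)=(2-3a)^2$ gives the weights $(4/3,-2/3,1/3)$. Using $P/P(\alpha)$ for both classes at $\alpha=\beta=0.05$ gives $\Gamma<29.2$. By Appendix C, monotone objectives of order $(3,3)$ have $\Gamma>44.4$, and pairwise objectives have $\Gamma\ge400$.

Define the *effective batch sizes*

$$(M_+,M_-)=\begin{cases}(m\sqrt\alpha,\ n\sqrt\beta)&\text{for general objectives},\\(\sqrt{m\alpha},\ \sqrt{n\beta})&\text{for monotone objectives},\end{cases}$$

and let $\omega_\pm=\omega(M_\pm)$.

**Theorem 1.** *In each of the two cases, some objective of the form (2) and of order $(m,n)$ satisfies*

$$\Gamma(J)-1\le C(\omega_++\omega_-+\omega_+\omega_-),\qquad\rho(J)-1\le C(\omega_++\omega_-).$$

### 4.3 An Objective for Imbalanced Batches

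Thm. 1 asks for many examples of both classes, while positives are usually scarce. For additive regret this can be avoided. See Appendix B for the proof.

**Theorem 2.** *Let $0<\varepsilon\le1/4$. There is a rank-based objective with regret at most $\varepsilon$ whose order satisfies*

$$m\le\big(\varepsilon^{-1}\log(1/\alpha)\big)^{C\varepsilon^{-1}\log(1/\varepsilon)},\qquad n\le m/\sqrt\beta .$$

*The same holds with the two classes exchanged.*

This objective has enormous coefficients. It marks the limit of what a fixed loss can express, and we do not propose it for training.

## 5 Theoretical Analysis

We now turn to lower bounds. The proofs of Thm. 3, Thm. 4 and Thm. 5 are in Appendices C, D and E.

### 5.1 A Hard Family and the Pairwise Case

Fix any four scores $s_1<s_2<s_3<s_4$. Let $f_{a,b}$ give a positive example the score $s_2$ with probability $a$, and $s_4$ otherwise. Let it give a negative example the score $s_3$ with probability $b$, and $s_1$ otherwise. Its misranked set is $[0,a]\times[0,b]$, so

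$$R(f_{a,b})=\varphi_\alpha(a)\varphi_\beta(b).$$

For an objective of order $(m,n)$, the function $\Phi(a,b)=J(f_{a,b})$ is a polynomial of degree at most $m$ in $a$ and $n$ in $b$. All our lower bounds use only this family. They therefore do not rely on small margins or on ties between the classes.

**Proposition 2.** *Every objective of order $(1,1)$ satisfies:*

*(a) $\Gamma\ge1/(\alpha\beta)$ and $\rho\ge\max\{1/\alpha,1/\beta\}$.*

*(b) $\mathrm{Reg}\ge1/2$, provided that $\frac\alpha{1-\alpha}+\frac\beta{1-\beta}\le1$.*

*Proof.* Part (a) is shown in Appendix C. For (b), every bilinear $\Phi$ satisfies

$$\Phi(\alpha,\beta)-\Phi(0,0)=\tfrac\alpha{1-\alpha}\big[\Phi(1,\tfrac\beta2)-\Phi(\alpha,\tfrac\beta2)\big]+\tfrac\beta{1-\beta}\big[\Phi(\tfrac\alpha2,1)-\Phi(\tfrac\alpha2,\beta)\big].$$

The two scorers on the left have risks $1$ and $0$. The four on the right have risk $1/2$. If $\mathrm{Reg}<1/2$, their values lie strictly between $\Phi(0,0)$ and $\Phi(\alpha,\beta)$. Each bracket is then smaller than the left side, which is positive. This is a contradiction. ∎

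By Prop. 1 with $\alpha'=\beta'=1$, the plain AUC risk divided by $\alpha\beta$ has $\Gamma\le1/(\alpha\beta)$ and $\rho\le1/\alpha+1/\beta-1$. Hence no fixed weighting function improves on its tightness, and none improves its ratio by more than a factor of two.

### 5.2 Lower Bounds on Tightness and Ratio

**Theorem 3.** *In both the general and the monotone case, every objective of order $(m,n)$ satisfies*

$$\Gamma(J)-1\ge c(\omega_++\omega_-+\omega_+\omega_-),\qquad\rho(J)-1\ge c(\omega_++\omega_-).$$

This matches Thm. 1. For $\varepsilon\le1$, ratio $1+\varepsilon$ therefore takes $\Theta(1/(\varepsilon\sqrt\alpha))$ positives in general, and $\Theta(1/(\varepsilon^2\alpha))$ with a monotone loss. The same holds for negatives with $\beta$.

### 5.3 Lower Bounds on Regret

The ratio bound is witnessed by scorers of small risk. The next result uses risks near $0$, $1/2$ and $1$.

**Theorem 4.** *Every objective of order $(m,n)$ has $\mathrm{Reg}(J)\ge\frac12-C\max\{m^2\alpha,n^2\beta\}$.*

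By Thm. 2, the maximum cannot be replaced by a minimum. The barrier comes from the interaction of the two truncations. Once it is removed, a much weaker one remains.

**Theorem 5.** *Let $\varepsilon\le1/70$. If an objective of order $(m,n)$ has regret less than $\varepsilon$, then, whatever $n$ is,*

$$m\ge\min\big\{\alpha^{-1/4},\ (c\log(1/\alpha))^{1/(3\varepsilon)}\big\}.$$

Thm. 1 to Thm. 4 combine as follows.

**Corollary 1.** *Let $\alpha\le\beta\le1/2$ and fix $\varepsilon\in(0,1/2)$. The least total batch size $m+n$ is:*

| Goal | Least $m+n$ |
|---|---|
| $\rho\le2$ with a monotone loss | $\Theta(1/\alpha)$ |
| $\rho\le2$ with any loss | $\Theta(1/\sqrt\alpha)$ |
| $\mathrm{Reg}\le\varepsilon$ with any loss | between $c_\varepsilon/\sqrt\beta$ and $\log^{C_\varepsilon}(2/\alpha)/\sqrt\beta$ |

Thus the narrower side of the window governs the ratio, and the wider side governs the regret.

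## 6 Conclusion

We have measured how well the expectation of a fixed batch loss can represent TPAUC. In the worst case, pairwise reweighting gains essentially nothing over plain AUC in tightness or ratio. Larger batches help at rates that we determine up to constants. For additive regret, one class can make up for the other.

The exponents in Thm. 2 and Thm. 5 differ by a factor $\log(1/\varepsilon)$. We do not analyze gradient variance or sample complexity. Our lower bounds also do not cover learned thresholds or the data-dependent choice among several losses.

---

## Appendix A. Proofs of Proposition 1 and Theorem 1

*Proof of Proposition 1.* The $i$-th smallest of $m$ uniform variables has distribution function $\Pr[\mathrm{Bin}(m,a)\ge i]$. Hence

$$J^\ell=\frac{\alpha'\beta'}{\alpha\beta}\iint\ell(q_+(u)-q_-(v))\,P'(u)Q'(v)\,du\,dv .$$

Let $S$ be a down-set with vertical section lengths $g(u)$ and horizontal section lengths $h(v)$. Let $A(S)$ and $A'(S)$ be its areas inside $[0,\alpha]\times[0,\beta]$ and $[0,\alpha']\times[0,\beta']$.

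We have $\iint_SP'Q'=\int P'(u)Q(g(u))\,du$. Since $P'\ge0$, this is between $1$ and $\theta'$ times

$$\int P'(u)\varphi_{\beta'}(g(u))\,du=\frac1{\beta'}\int_0^{\beta'}P(h(v))\,dv.$$

The bounds on $P$ now give

$$A'(S)\le\alpha'\beta'\iint_SP'Q'\le\theta\theta'A'(S).\tag{3}$$

Sections are nonincreasing, so $A\le A'\le\frac{\alpha'\beta'}{\alpha\beta}A$. This proves the bound on $\Gamma$. The superlevel sets of $\ell(q_+(u)-q_-(v))$ are down-sets, and integrating over the level proves the claim for $R^\ell$.

Finally, let $J(f_1)\le J(f_2)$. By (3), $A(S_{f_1})\le\theta\theta'A'(S_{f_2})$. If $R(f_2)=1$, there is nothing to prove. Otherwise $S_{f_2}$ has no point with $u\ge\alpha$ and $v\ge\beta$. Its part in the larger box is then covered by $[0,\alpha']\times[0,\beta]$ and $[0,\alpha]\times[0,\beta']$. Therefore $A'(S_{f_2})\le(\alpha'/\alpha+\beta'/\beta-1)A(S_{f_2})$. ∎

We will often substitute $a=\sin^2(\vartheta/2)$ with $\vartheta\in[0,\pi]$. Polynomials in $a$ correspond to even trigonometric polynomials of the same degree. The point $\alpha$ corresponds to an angle $\vartheta_\alpha\le\pi/2$ with $2\sqrt\alpha\le\vartheta_\alpha\le\pi\sqrt\alpha$. We also use the Fejér kernel, of degree $d-1$:

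$$F_d(t)=\Big(\frac{\sin(dt/2)}{d\sin(t/2)}\Big)^2,\qquad 1-d^2t^2\le F_d(t)\le\min\Big\{1,\frac{\pi^2}{d^2t^2}\Big\}\quad(|t|\le\pi).\tag{4}$$

**Lemma 1.** *Let $M=m\sqrt\alpha$. There are $\alpha'\in[\alpha,1]$ and a nondecreasing $P\in\mathcal Q_m$ with $\varphi_{\alpha'}\le P\le\theta\varphi_{\alpha'}$, where*

$$\theta\le1+C\min\{1,1/M\},\qquad\alpha'/\alpha\le1+C/M^2.$$

*The same holds with $P\in\mathcal Q_m^+$ and $M=\sqrt{m\alpha}$.*

*Proof.* **Monotone case.** Let $r=\lceil\alpha m\rceil$, $\alpha'=r/m$ and $P_0(a)=\mathbb E\min\{\mathrm{Bin}(m,a),r\}/r$. Its derivative is $\frac mr\Pr[\mathrm{Bin}(m-1,a)<r]$, so $P_0$ is nondecreasing and concave. Jensen's inequality gives $P_0\le\varphi_{\alpha'}$. Also,

$$P_0(\alpha')=1-\frac{\mathbb E|\mathrm{Bin}(m,\alpha')-r|}{2r}\ge1-\frac1{2\sqrt r}.$$

So $P=P_0/P_0(\alpha')$ works with $\theta\le1+1/\sqrt r$.

**General case.** First let $M\ge1$. Convolve $\mathbf 1_{[-\vartheta_\alpha,\vartheta_\alpha]}$ with the normalized kernel $F_{\lceil m/2\rceil}^2$. This gives a polynomial $p(a)\ge0$ of degree at most $m-1$. By (4),

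$$|p(a)-\mathbf 1_{[0,\alpha]}(a)|\le C(1+m|\vartheta-\vartheta_\alpha|)^{-3}.$$

For $a\le\alpha/4$ we have $\vartheta\le\vartheta_\alpha/2$, so this error is at most $C/M^3$. Its integral over $a\in[0,1]$ is at most $C(\vartheta_\alpha/m+m^{-2})\le C\alpha/M$. Hence $\int_0^ap$ equals $\min\{a,\alpha\}$ up to a relative error $C_1/M$, where $C_1\ge1$ is universal.

If $M\ge M_0:=2C_1$, rescaling gives the claim with $\alpha'=\alpha$ and $\theta\le1+4C_1/M$. If $M<M_0$ and $M_0^2/m^2\le1/2$, apply the same construction at $\alpha'=M_0^2/m^2$, which gives $\theta\le3$. In the remaining case take $\alpha'=1$ and $P(a)=a$. Then $\alpha'/\alpha\le2M_0^2/M^2$. ∎

*Proof of Theorem 1.* Apply Lem. 1 to each class and substitute in Prop. 1. ∎

## Appendix B. Proof of Theorem 2

Let $K=\lceil8/\varepsilon\rceil$, $N=\lceil\log_2K\rceil+3$ and $\sigma(x)=\sum_{k=1}^K\min\{x_k,1\}$. First we use the negatives to read the ROC curve at $K$ positions.

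**Lemma 2.** *There are rank-based objectives $x_1,\dots,x_K$ with values in $[0,1/\alpha]$ and of order $(1,n_0)$, where $n_0\le CK\log(K/\alpha)/\sqrt\beta$, with the following property. For each scorer there is a nonincreasing vector $\bar x\ge0$ such that*

$$\|x-\bar x\|_\infty\le1/K,\qquad|KR-\sigma(\bar x)|\le1 .$$

*Proof.* Put $v=\sin^2(\vartheta/2)$. The cell $[(k-1)\beta/K,k\beta/K]$ becomes $[\vartheta_0-w,\vartheta_0+w]\subset[0,\pi/2]$, with $2w\ge\sqrt\beta/K$. For $d=\lceil2\pi/w\rceil$ and an integer $s\ge2$, let

$$p_k(v)=F_d(\vartheta-\vartheta_0)^s+F_d(\vartheta+\vartheta_0)^s .$$

Write $t=\vartheta-\vartheta_0$. By (4), the range $|t|\le1/(2ds)$ contributes at least $c\vartheta_0w/s$ to $\int p_k\,dv$. For $|t|\ge w$ we have $p_k\le2(w/2|t|)^{2s}$ and $dv/d\vartheta\le\vartheta_0|t|/w$. So this range contributes at most $C4^{-s}\vartheta_0w$.

Take $s=\lceil C\log(K/\alpha)\rceil$ and normalize $p_k$ to a probability density. Its mass outside the cell is at most $\alpha/K$. Set $x_k=\alpha^{-1}\int h_fp_k\,dv$. This is an objective of order $(1,\deg p_k+1)$, by the formula in the proof of Prop. 1.

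Let $\bar x_k$ be the same average conditioned on the cell. Then $\bar x$ is nonincreasing and $|x_k-\bar x_k|\le1/K$. Both $\min\{\bar x_k,1\}$ and the cell average of $\varphi_\alpha(h_f)$ lie between the values of $\varphi_\alpha(h_f)$ at the ends of the cell. These differences telescope, which gives the last claim. ∎

Next we describe $\sigma$ by few linear tests. For integers $0\le p<q\le K$, assign to the block $(p,q]$ the form

$$\lambda_{p,q}(x)=p+(q-p)x_q+\sum_{k>q}x_k .$$

**Lemma 3.** *Let $x\ge0$ be nonincreasing.*

*(a) If $\sigma(x)<K$, every partition of $(0,K]$ into blocks has a block with $\lambda\le\sigma(x)$ such that all blocks to its right have $\lambda\le K$.*

*(b) Some partition into at most $N$ blocks has $\lambda\ge\sigma(x)-2$ on every block.*

*Proof.* For (a), take the leftmost block with $x_q\le1$. Then $x_k>1$ for $k\le p$, and $x_k\le1$ for $k\ge q$. Both claims follow.

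For (b), let $d_k=(1-x_k)_+$, which is nondecreasing, and let $D_q=1+\sum_{k\le q}d_k$. Since $x_k\ge1-d_k$,

$$\lambda_{p,q}\ge\sigma(x)+D_q-1-(q-p)d_q.$$

Start at $q=K$. Choose the least $p\ge0$ with $(q-p)d_q\le D_q+1$, and repeat from $p$ until $p=0$. Every block has $\lambda\ge\sigma(x)-2$.

If $p>0$, minimality gives $(q-p)d_q>D_q$. Hence $d_q>1/K$, and

$$D_q-D_p\ge(q-p)d_p\ge D_q\,d_p/d_q.$$

Thus $D_p/D_q+d_p/d_q\le1$, so $D_pd_p\le D_qd_q/4$. The product $D_qd_q$ starts at no more than $K+1$ and exceeds $1/K$ at every step but the last. So there are at most $N$ blocks. ∎

**Reminder of Theorem 2.** *Regret $\varepsilon\le1/4$ is attained with $m\le(\varepsilon^{-1}\log(1/\alpha))^{C\varepsilon^{-1}\log(1/\varepsilon)}$ and $n\le m/\sqrt\beta$.*

*Proof.* Let $\Lambda=\lceil CK^3\log(1/\alpha)\rceil$ with $C$ large.

**Gates.** For integers $1\le r\le K$ and $E\ge1$, define

$$G_{r,E}(z)=\frac{\int_0^zg}{\int_0^{K+1}g},\qquad g(s)=\Big(1-\frac{(s-r-1/2)^2}{(K+1)^2}\Big)^{2d}.$$

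Compare the values of $g$ at distances $1/2$ and $1/4$ from its peak. This shows that the share of $\int_0^{K+1}g$ lying outside $[r,r+1]$ is at most $2(K+1)e^{-3d/(8(K+1)^2)}$. We can therefore choose $d$ so that $\deg G_{r,E}\le\Lambda^{E+1}$ and the following hold:

- $0\le G_{r,E}\le\exp(-\Lambda^E)$ on $[0,r]$.
- $G_{r,E}\ge1/2$ on $[r+1,\infty)$.
- $0\le G_{r,E}\le1$ on $[0,K+1]$.
- $G_{r,E}\le(4/\alpha)^{\Lambda^{E+1}}\le\exp(\Lambda^{E+2})$ on $[0,K/\alpha]$, by the growth inequality.

**The objective.** Put $E(r,i)=3(r(N+1)+i)$ and $W_r=\exp(\Lambda^{E(r,0)})$. For a partition $\pi$ into at most $N$ blocks, let $\lambda_1,\lambda_2,\dots$ be its forms from left to right. Define

$$H_{r,\pi}=W_r\prod_iG_{r,E(r,i)}(\lambda_i(x)),\qquad J=\sum_{r=1}^K\sum_\pi H_{r,\pi}.$$

This is a polynomial in $x$ of degree at most $D=N\Lambda^{E(K,N)+1}$. Since $n_0\le\Lambda/\sqrt\beta$, the objective $J$ has the claimed order with $m=D\Lambda$.

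**Three estimates.** All terms are nonnegative. By Lem. 2, $\lambda_i(x)\in[0,K/\alpha]$ and $|\lambda_i(x)-\lambda_i(\bar x)|\le1$.

(i) *If $\sigma(\bar x)\le r-1$, then $H_{r,\pi}\le1$.* Let $i$ be the block from Lem. 3(a). Its gate is at most $\exp(-\Lambda^{E(r,i)})$, and the gates to its right are at most $1$. The weight $W_r$ and each gate to its left are at most $\exp(\Lambda^{E(r,i)-1})$. There are at most $N\le\Lambda$ such factors.

(ii) *If $\sigma(\bar x)\ge r+4$, then $J\ge2^{-N}W_r$.* Indeed, for the partition from Lem. 3(b), every gate is at least $1/2$.

(iii) *For every scorer, $H_{r,\pi}\le W_{r+1}^{1/2}$.* Each of its at most $N+1\le\Lambda/2$ factors is at most $\exp(\Lambda^{E(r+1,0)-1})$.

**Regret.** Suppose that $R(f)\ge R(f')+8/K$. Then $\sigma(\bar x)\ge\sigma(\bar x')+6$. Take $r=\lceil\sigma(\bar x')\rceil+1\le K$. By (ii), $J(f)\ge2^{-N}W_r$. For $f'$, apply (i) to the levels from $r$ upward and (iii) to the lower levels. This gives

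$$J(f')\le K2^KW_r^{1/2}<2^{-N}W_r\le J(f).$$

Hence $\mathrm{Reg}(J)\le8/K\le\varepsilon$. ∎

## Appendix C. Proofs of Theorem 3 and Proposition 2(a)

We first need a lower bound for approximating a power of $\varphi_\alpha$ that is uniform in the power.

**Lemma 4.** *Let $k\ge1$ be an integer, and let $P\in\mathcal Q_m$ satisfy $\varphi_\alpha^k\le P\le\rho^k\varphi_\alpha^k$ on $[0,1]$.*

*(a) We have $\rho-1\ge c\,\omega(m\sqrt\alpha)$.*

*(b) If $P\in\mathcal Q_m^+$, then $\rho\ge1/(m\alpha)$ and $\rho-1\ge c\,\omega(\sqrt{m\alpha})$.*

*Proof.* The polynomial $P$ vanishes to order exactly $k$ at $0$, and $P^{(k)}(0)\ge k!\,\alpha^{-k}$.

**(a)** Let $M=m\sqrt\alpha$. Markov's inequality gives $(k!)^2\le(2M^2\rho)^k$. Therefore

$$\rho\ge1/(2M^2),\qquad k\le eM\sqrt{2\rho}.$$

The first bound settles the case $M\le1/2$. So let $M>1/2$. We may assume that $\eta=\rho-1\le1/(6M)$. Then $k\le6M$ and $\rho^k-1\le2k\eta$.

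Let $T(\vartheta)=P(\sin^2(\vartheta/2))$ and $g(\vartheta)=\varphi_\alpha(\sin^2(\vartheta/2))^k$. Then $0\le T-g\le2k\eta$, and $g$ is $(k/\sqrt\alpha)$-Lipschitz. A difference quotient with step $1/m$ gives

$$\|T'\|\le k/\sqrt\alpha+2k\eta m+\|T''\|/(2m).$$

Bernstein's inequality $\|T''\|\le m\|T'\|$ now yields $\|T'\|\le3k/\sqrt\alpha$ and $\|T''\|\le3mk/\sqrt\alpha$.

Take $h=1/(40m)$, so that $kh\le\vartheta_\alpha$. Since $\sin^2(\vartheta/2)$ is convex on $[0,\pi/2]$,

$$g(\vartheta_\alpha-h)\le(1-h/\vartheta_\alpha)^k\le1-\frac{kh}{2\pi\sqrt\alpha}.$$

Consequently

$$\frac{kh}{2\pi\sqrt\alpha}-4k\eta\le2T(\vartheta_\alpha)-T(\vartheta_\alpha-h)-T(\vartheta_\alpha+h)\le h^2\|T''\|\le\frac{3kh}{40\sqrt\alpha}.$$

This gives $\eta\ge1/(2000M)$.

**(b)** Let $H=m\alpha$. The coefficients of $P$ satisfy $c_i=0$ for $i<k$, $c_k\binom mk\ge\alpha^{-k}$, and $c_k\le P(1)\le\rho^k$. Hence $\rho\ge1/H$, which settles the case $H\le1/2$.

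For $H>1/2$, let $s=1/(4\sqrt H)$. The function $p(a)=aP'(a)$ is a nonnegative combination of the terms $b_i(a)=a^i(1-a)^{m-i}$. For $0<a\le\alpha$,

$$\frac{b_i(ae^{-s})\,b_i(ae^s)}{b_i(a)^2}=\Big(1-\frac{2a(\cosh s-1)}{(1-a)^2}\Big)^{m-i}\ge1-5Hs^2\ge\frac12 .$$

By Cauchy–Schwarz, $p(a)^2\le2p(ae^{-s})p(ae^s)$.

Let $\Delta_1,\Delta_2,\Delta_3$ be the increments of $P$ between the successive points $\alpha e^{-2s},\alpha e^{-s},\alpha,\alpha e^s$. Integrating $p$ against $da/a$ and using Cauchy–Schwarz again gives $\Delta_2^2\le2\Delta_1\Delta_3$.

Write $\rho=e^{\gamma s}$ and $t=ks$. If $\gamma\le1/4$, the bounds on $P$ give

$$\Delta_1\le2te^{-3t/4},\qquad\Delta_3\le\gamma te^{t/4},\qquad\Delta_2\ge1-e^{-t/2}\ge\tfrac t2e^{-t/4}.$$

These force $\gamma\ge1/16$. So in all cases $\rho-1\ge1/(64\sqrt H)$. ∎

**Reminder of Theorem 3.** *In both cases, $\rho-1\ge c(\omega_++\omega_-)$ and $\Gamma-1\ge c(\omega_++\omega_-+\omega_+\omega_-)$.*

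*Proof.* We have

$$\Phi(a,b)=\sum_{i,j}L_{ij}\Pr[\mathrm{Bin}(m,a)=i]\Pr[\mathrm{Bin}(n,b)=j],\tag{5}$$

where $L_{ij}$ is the mean loss given $i$ positives at $s_2$ and $j$ negatives at $s_3$. For a monotone loss, $L_{ij}$ is nondecreasing in both indices.

**Ratio.** Let $\rho=\rho(J)<\infty$. For $a,b>0$ and any $a'$, we must have $\Phi(a,b)>\Phi(a',0)$. Letting $b\to0$ shows that $\Phi(\cdot,0)$ is constant. Subtract this constant and write

$$\Phi(a,b)=b^kP(a)+O(b^{k+1}),\qquad k\ge1,\quad P\ge0,\quad P\not\equiv0.$$

Let $a,a'>0$ and $0<t<\varphi_\alpha(a)/(\rho\varphi_\alpha(a'))$. For small $b$ we have $R(f_{a,b})>\rho R(f_{a',tb})$, and so $\Phi(a,b)>\Phi(a',tb)$. Thus $P(a)\ge t^kP(a')$. Letting $t$ increase to its limit gives

$$P(a)/\varphi_\alpha(a)^k\ge\rho^{-k}\,P(a')/\varphi_\alpha(a')^k .$$

So a positive multiple of $P$ satisfies the hypothesis of Lem. 4. In the monotone case, (5) shows that $P$ is a positive multiple of $\sum_iL_{ik}\Pr[\mathrm{Bin}(m,a)=i]$. Since $P(0)=0$, it lies in $\mathcal Q_m^+$. Hence $\rho-1\ge c\,\omega_+$. By symmetry, $\rho-1\ge c\,\omega_-$.

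**Tightness.** Let $\theta_m(\alpha)$ be the infimum of those $\theta$ for which some $P$ in the relevant cone, $\mathcal Q_m$ or $\mathcal Q_m^+$, satisfies $\varphi_\alpha\le P\le\theta\varphi_\alpha$. We claim that

$$\Gamma(J)\ge\theta_m(\alpha)\,\theta_n(\beta).\tag{6}$$

Assume that $\Gamma=\Gamma(J)<\infty$. Then $\Phi$ vanishes on both axes, so by (5) it lies in the relevant cone in each variable.

Fix $1<\theta<\theta_m(\alpha)$. In $C[0,1]$, the convex cone of functions $P/\varphi_\alpha$ misses the open ball $\{g:1<g<\theta\}$. By Hahn–Banach, some nonzero signed measure $\tau=\tau_+-\tau_-$ is nonpositive on the cone and nonnegative on the ball. The second property says that $\|\tau_+\|\ge\theta\|\tau_-\|$. Normalize so that $\|\tau_+\|=1$. Then

$$\varphi_\beta(b)\le Q(b):=\int\frac{\Phi(a,b)}{\varphi_\alpha(a)}\,d\tau_+(a)\le\int\frac{\Phi(a,b)}{\varphi_\alpha(a)}\,d\tau_-(a)\le\frac\Gamma\theta\,\varphi_\beta(b).$$

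The cones are closed and convex, so $Q$ lies in the cone for $b$. Hence $\Gamma/\theta\ge\theta_n(\beta)$, which proves (6). Lem. 4 with $k=1$ completes the proof. ∎

For monotone objectives, (6) and Lem. 4(b) also give $\Gamma\ge1/(mn\alpha\beta)$. When $m=n=1$, every nonnegative element of $\mathcal Q_1$ lies in $\mathcal Q_1^+$. So Lem. 4(b) applies to every pairwise loss, which proves Prop. 2(a).

## Appendix D. Proof of Theorem 4

In this appendix and the next, we use the coordinates $x=a/\alpha$ and $y=b/\beta$. Thus $R=\min\{x,1\}\min\{y,1\}$.

**Lemma 5.** *Let $\deg P\le m$, $|P|\le B$ on $[1,1/\alpha]$, and $\kappa\ge4m^2\alpha$. Then for all complex $z$,*

$$|P(z)-P(1)|\le B(e^{\kappa|z-1|}-1),\qquad|P(z)|\le Be^{\kappa|z-1|}.$$

*Proof.* The interval has length at least $1/(2\alpha)$, so Markov's inequality gives $|P^{(k)}(1)|\le B\kappa^k$. Sum the Taylor series at $1$. ∎

**Reminder of Theorem 4.** *$\mathrm{Reg}(J)\ge\frac12-C\max\{m^2\alpha,n^2\beta\}$.*

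*Proof.* Let $\kappa=4\max\{m^2\alpha,n^2\beta\}$, $\delta=200^2\kappa$ and $I=[\frac12-\delta,\frac12+\delta]$. Suppose that $\mathrm{Reg}(J)<\frac12-\delta$. In particular, $\delta<1/2$.

After an increasing affine change, $\Phi(0,0)=0$ and $\Phi(1,1)=1$. On the cross

$$([1,1/\alpha]\times I)\ \cup\ (I\times[1,1/\beta])$$

the risk lies in $I$. Hence $0<\Phi<1$ there. Expand

$$\Phi(x,y)=\sum_{i,j}c_{ij}\,T_i\Big(\frac{x-1/2}\delta\Big)T_j\Big(\frac{y-1/2}\delta\Big).$$

For $y\in I$, Lem. 5 gives $|\Phi(x,y)|\le e^2$ on the disc $|x-\frac12|\le1/\kappa$. Apply the coefficient bound in $x$ and then in $y$ to get $|c_{ij}|\le4e^2(\kappa\delta)^i$. The other arm of the cross gives $|c_{ij}|\le4e^2(\kappa\delta)^j$. Taking the geometric mean,

$$|c_{ij}|\le4e^2(\kappa\delta)^{(i+j)/2}.$$

Since $|T_i(\pm1/(2\delta))|\le\delta^{-i}$, we obtain

$$1=\Phi(1,1)-\Phi(0,0)\le8e^2\sum_{(i,j)\ne(0,0)}200^{-(i+j)}<0.6,$$

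a contradiction. ∎

## Appendix E. Proof of Theorem 5

**Reminder of Theorem 5.** *If $\mathrm{Reg}(J)<\varepsilon\le1/70$, then $m\ge\min\{\alpha^{-1/4},(c\log(1/\alpha))^{1/(3\varepsilon)}\}$.*

*Proof.* Assume that $m<\alpha^{-1/4}$, and put $\kappa=4\sqrt\alpha\ge4m^2\alpha$. The claim is trivial if $c\log(1/\alpha)\le1$. By choosing $c$ small, we may thus assume that $\kappa$ is below any given universal constant.

Whenever two risks differ by at least $\varepsilon$, the values of $\Phi$ are strictly ordered in the same way. Hence $\Psi_j=\Phi(1,j\varepsilon)$ has positive increments $\Delta_j=\Psi_j-\Psi_{j-1}$ for $1\le j\le1/\varepsilon$.

Let $j_0=\lceil1/(2\varepsilon)\rceil$, $j_1=\lfloor1/\varepsilon\rfloor-1$ and $I=[1-8\varepsilon,1-4\varepsilon]$. For $j_0\le j\le j_1$, set $P_j(x)=\Phi(x,j\varepsilon)-\Psi_{j-1}$. The risk at $(x,j\varepsilon)$ equals $j\varepsilon$ for $x\ge1$, and lies in $[(j-8)\varepsilon,(j-2)\varepsilon]$ for $x\in I$. Therefore

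$$P_j(1)=\Delta_j,\qquad0<P_j<\Delta_j+\Delta_{j+1}\ \text{ on }[1,1/\alpha],\qquad-\sum_{i=j-8}^{j-1}\Delta_i<P_j<0\ \text{ on }I.$$

**Step 1: the increments grow quickly.** By Lem. 5,

$$\Delta_j\le P_j(1)-P_j(1-4\varepsilon)\le2\kappa(\Delta_j+\Delta_{j+1}).$$

So $\Delta_{j+1}\ge\Delta_j/(4\kappa)$. For $j_0+8\le j\le j_1$, it follows that $|P_j|\le2\Delta_{j-1}$ on $I$ and $|P_j|\le2\Delta_{j+1}$ on $[1,1/\alpha]$.

**Step 2: the growth accelerates.** Fix such a $j$, and let $c_i$ be the Chebyshev coefficients of $P_j$ on $I$. In the coordinate that maps $I$ to $[-1,1]$, the point $x=1$ becomes $3$, and $T_i(3)\le6^i$. The disc of radius $1/\kappa$ in this coordinate lies inside $|x-1|\le1/\kappa$. So Lem. 5 and the coefficient bounds give

$$|c_i|\le\min\{4\Delta_{j-1},\ 4e\,\Delta_{j+1}\kappa^i\}\le4e\,\Delta_{j-1}^{1-t}\Delta_{j+1}^t\,12^{-i},\qquad t=\frac{\log12}{\log(1/\kappa)}.$$

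Summing the series at $x=1$ yields $\Delta_j\le8e\,\Delta_{j-1}^{1-t}\Delta_{j+1}^t$. With $g_j=\log(\Delta_j/\Delta_{j-1})$, this reads

$$g_j\le\log(8e)+t(g_j+g_{j+1}).$$

For small $\kappa$ we have $t\le1/4$, and Step 1 gives $g_j\ge4\log(8e)$. Hence

$$g_{j+1}\ge g_j/(2t)\ge c\log(1/\alpha)\,g_j .$$

**Step 3: the degree limits the growth.** The growth inequality on $I$ gives $\Delta_{j_1}\le2\cdot6^m\Delta_{j_1-1}$, so $g_{j_1}\le3m$. We also have $g_{j_0+8}\ge3$ and $j_1-j_0-8\ge1/(2\varepsilon)-11\ge1/(3\varepsilon)$. Iterating Step 2 gives $m\ge(c\log(1/\alpha))^{1/(3\varepsilon)}$. ∎
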